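\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Learning Overparameterized Neural Networks on Structured Data:\\ Sharp Separation and Optimal Sample Complexity for SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Liang showed that stochastic gradient descent (SGD) on a wide two-layer ReLU network learns $k$ classes at distance $\delta$ from each other, if each class consists of $l$ components of diameter at most $\delta/(8l)$. For the same network and algorithm, we prove that diameter $\lambda\delta$ suffices for every fixed $\lambda<1$. This is sharp: at $\lambda=1$ no algorithm has a dimension-free guarantee. In a range of $\lambda$ containing theirs, the last iterate has error $\veps$ with high probability after $\tilde O(kl/(\delta\veps))$ samples, at any width above $\tilde O((kl/\delta)^4)$, and we prove a matching sample lower bound for SGD. As $\lambda\to1$, we show that the exponent of $l$ in the cost of SGD is $(1-\lambda)^{-1/2}$ up to logarithmic factors.
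\end{abstract}

\section{Introduction}

A network large enough to fit arbitrary labels often generalizes when it is trained by SGD. One of the first proofs of this effect for data that are not linearly separable is due to Li and Liang~\cite{LL}. In their model each of $k$ classes is a mixture of $l$ components, different classes are at distance at least $\delta$, and each component has diameter at most $\lambda\delta$. Their guarantee does not depend on the input dimension. However, it needs $\lambda\le1/(8l)$, so the components must shrink as they become more numerous, and its width and running time are polynomials of high degree. Later analyses have much better rates, but state them in terms of a kernel margin that the data are assumed to have.

This paper asks how large the components can be, and how many samples SGD then needs. We keep the network, initialization, loss and algorithm of~\cite{LL}. We prove that SGD learns in polynomial time for every fixed $\lambda<1$, and that the threshold $\lambda=1$ cannot be reached. In the range covered by~\cite{LL} the bounds change as follows, up to logarithmic factors. The first row gives the values stated at the end of their proof.

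\begin{center}
\begin{tabular}{lccc}
\toprule
 & width & iterations & batch size\\
\midrule
Li and Liang & $(kl)^{20}/(\delta^{12}\veps^{24})$ & $(kl)^{10}/(\delta^{6}\veps^{12})$ & polynomial\\
Theorem~\ref{thm:main} & $(kl/\delta)^4$ & $kl/(\delta\veps)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

We also prove lower bounds on the classification error of the trained finite network. They show that $kl/(\delta\veps)$ is the sample complexity of this algorithm, and they locate the exponent of $l$ near the threshold. Finally, we point out that the separation assumption of~\cite{LL} needs a small repair concerning antipodal points.

\section{Related Work}

\noindent\textbf{Generalization under a kernel margin.}
Wide networks are commonly analyzed through the neural tangent kernel (NTK)~\cite{JGH}. For two classes with NTK margin $\gamma$, Ji and Telgarsky~\cite{JT} need width $\tilde O(\gamma^{-8})$ and $\tilde O(1/(\gamma^2\veps))$ samples. Their margin uses a pointwise bounded separator. It is $O(\delta)$ even for two points at distance $\delta$, so their sample bound cannot be better than $1/(\delta^2\veps)$ in our model. Chen, Cao, Zou and Gu~\cite{CCZG} assume a good linearized predictor at distance $R$ from the initialization and need width $\tilde O(R^8)$. Both SGD results concern the error averaged over the iterates. Lei, Wang, Ying and Zhou~\cite{LWYZ} obtain risk $\tilde O(1/(\gamma^2N))$ for full gradient descent on $N$ samples. Munteanu, Omlor, Song and Woodruff~\cite{MOSW} reduce the width to $\tilde O(\gamma^{-2})$ with a different, paired initialization. None of these works determines the margin in the model of~\cite{LL}. Our bound on the average loss follows the method of~\cite{JT,CCZG}, and our parameter $H$ plays the role of $R^2$.

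\medskip\noindent\textbf{Separated data.}
For $n$ points that are pairwise $\delta$-separated up to sign, the least NTK eigenvalue is $\Omega(\delta/n^2)$~\cite{OS}. Song~\cite{Song} improved this to $\Omega(\delta/\sqrt{\log n})$; see also Becchetti, Russo and Skorupinski~\cite{BRS}. For such point sets this already gives a margin of the order in our Lemma~\ref{lem:margin}, and we borrow the idea of keeping only the high-degree terms of the kernel. Eigenvalue bounds give nothing for components that contain arbitrarily close points. Dirksen, Genzel, Jacques and Stollenwerk~\cite{DGJS} and Liu and Yang~\cite{LY} do treat unions of balls or convex sets. They prove that a linear separator exists on top of two untrained random layers. The use of Chebyshev polynomials to build separators with a margin is due to Klivans and Servedio~\cite{KS}, and appears also in~\cite{LY}. Other training guarantees concern more specific mixtures, such as nearly orthogonal clusters~\cite{FVBS} or two Gaussians~\cite{Tik}. We know of no earlier guarantee for this algorithm that covers all $\lambda<1$, and no earlier lower bound like Theorem~\ref{thm:lower}(b) or (c).

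\medskip\noindent\textbf{The last iterate of SGD.}
We use the suffix-averaging argument of Shamir and Zhang~\cite{SZ}. Harvey, Liaw, Plan and Randhawa~\cite{HLPR} made it work with high probability for Lipschitz convex losses, using martingales whose size is controlled by the quantity being bounded. Rates $\tilde O(1/T)$ for smooth convex interpolation problems are known in expectation~\cite{ASSK,SK}. We need this fast rate with high probability, for a loss that is neither convex nor smooth in the weights.

\section{Problem Setup}

Let $k\ge2$. The network has $m$ hidden units and outputs
\[
f_i(x,w)=\sum_{r=1}^m a_{i,r}\,\ReLU(\ip{w_r}{x}),\qquad i\in[k].
\]

\noindent\textbf{Assumptions about the data.}
The distribution $\mathcal D$ of $(x,y)$ is a mixture, with arbitrary nonnegative weights, of components indexed by $(i,b)\in[k]\times[l]$. In component $(i,b)$ the label is $i$, and $x$ has an arbitrary law on a nonempty set $\mathcal S_{i,b}\subset\R^d$.
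\begin{enumerate}
\item[\textbf{(A1)}] (Separability) Every $\mathcal S_{i,b}$ has diameter at most $\lambda\delta$. If $x\in\mathcal S_{i,b}$ and $x'\in\mathcal S_{i',b'}$ with $i\ne i'$, then $\|x-x'\|\ge\delta$ and $\|x+x'\|\ge\delta$.
\item[\textbf{(A2)}] (Normalization) All the sets $\mathcal S_{i,b}$ lie on the unit sphere.
\end{enumerate}
Here $\delta>0$, and necessarily $\delta\le\sqrt2$. The condition on $\|x+x'\|$ is not stated in~\cite{LL}. Their proof uses it, in the form $1-\ip{x}{x'}^2\ge\delta^2$, and without it their theorem is false (Appendix~\ref{app:sep}). The condition is free if the units have a bias. Indeed, for data that satisfy only the other conditions, the inputs $(x,1)/\sqrt2$ satisfy all of them, with the same $\lambda$ and with $\delta/\sqrt2$ in place of $\delta$.

\medskip\noindent\textbf{Assumptions about the learning process.}
These are the same as in~\cite{LL}. The top layer is not trained.
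\begin{enumerate}
\item[\textbf{(A3)}] (Random initialization) The $w_r^{(0)}\sim\mathcal N(0,I/m)$ and $a_{i,r}\sim\mathcal N(0,1)$ are independent.
\end{enumerate}
Let $o(z)$ be the softmax of $z\in\R^k$, and let $\CE(z,y)=-\log o_y(z)$. SGD uses $N=BT$ independent samples in $T$ disjoint batches $\mathcal B_0,\dots,\mathcal B_{T-1}$ of size $B$:
\[
w^{(t+1)}=w^{(t)}-\frac{\eta}{B}\sum_{(x,y)\in\mathcal B_t}\nabla_w\CE(f(x,w^{(t)}),y),
\]
with $\ReLU'(z)=\one[z\ge0]$. The error is $\err(w)=\Pr_{\mathcal D}[\exists j\ne y: f_j(x,w)\ge f_y(x,w)]$.

\section{Main Result}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\zeta$ for the failure probability, and $\tilde O$ hides powers of the logarithms of $k,l,m,1/\delta,1/\veps,1/\zeta$. For $\lambda\in[0,1)$ put
\begin{equation}\label{eq:H}
\omega=1-\lambda^2,\qquad
\chi(\lambda)=\min\Big\{\frac1\omega,\ \frac{8\log_2(3/\omega)}{\sqrt\omega}\Big\},\qquad
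H=C_\lambda\,\frac{k\,l^{\chi(\lambda)}\log^{3/2}(2l)}{\delta}.
\end{equation}
The constant $C_\lambda\ge2$ comes from Lemma~\ref{lem:margin}. It depends only on $\lambda$ and is bounded on $[0,1/2]$. Note that $H\ge1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ for which the following holds. Assume \textbf{(A1)(A2)(A3)} with $\lambda<1$. Let $\veps,\zeta\in(0,1/2]$, let $B\ge1$ be any batch size, and put $\Lambda=C_0\log(kmN/(\veps\zeta))$. If
\[
m\ge H^4\Lambda^{16},\qquad \eta\le\frac1{m\Lambda^5},\qquad T\ge\frac{H\Lambda^3}{m\eta\,\veps},
\]
then with probability at least $1-\zeta$,
\[
\err(w^{(T)})\le\veps\qquad\text{and}\qquad \max_{t\le T}\|w^{(t)}-w^{(0)}\|_F\le15\Lambda\sqrt{H/m}.
\]
\end{theorem}

With $B=1$ and the largest allowed $\eta$, SGD thus needs $\tilde O(H/\veps)$ samples at every width above $\tilde O(H^4)$. Nothing depends on $d$. If $\lambda\le\min\{1/2,1/\sqrt{\log(2l)}\}$, which includes $\lambda\le1/(8l)$, then $l^{\chi(\lambda)}\le e^{4/3}l$ and $H=\tilde O(kl/\delta)$. For $\lambda=1/2$ we get $H=\tilde O(kl^{4/3}/\delta)$. The next theorem shows that the threshold, the sample size and the growth of $\chi$ are essentially the right ones.

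\begin{theorem}\label{thm:lower}
In each of the following cases there is a distribution that satisfies \textbf{(A1)(A2)}, in a suitable dimension, and has the stated property. In (b) and (c), SGD starts from \textbf{(A3)} and may use any batch size and any $\eta\le1/m$.
\begin{enumerate}
\item[(a)] Let $\lambda=1$, $k=2$, $l=1$ and $\delta\le\sqrt2$. Fix any $N$ and any learning algorithm that uses $N$ samples. Its expected error is at least $1/4$.
\item[(b)] Let $\lambda=0$, $k,l\ge2$, $\delta\le1$, $\veps\le1/32$ and $m\ge C/\delta^2$. If
\[
N\le\frac{c\,kl}{\delta\,\veps\log^2(2k)},
\]
then $\err(w^{(T)})>\veps$ with probability at least $1/16$.
\item[(c)] Let $0<\omega\le c$, $k=2$, $l\ge1/\omega$ and $m\ge ClT^4$. If
\[
T\le l^{\,c/(\sqrt\omega\,\log(1/\omega))},
\]
then $\err(w^{(T)})\ge c/l$ with probability at least $c$. The distribution has $\delta\ge1$.
\end{enumerate}
\end{theorem}

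Suppose Theorem~\ref{thm:main} held with some exponent $\chi'$ in place of $\chi(\lambda)$. Take $\veps$ of order $1/l$, take $m$ polynomial in $l$, and let $l\to\infty$. Part (c) then gives $\chi'+1\ge c/(\sqrt\omega\log(1/\omega))$. So the best exponent is $\omega^{-1/2}$, up to a factor $O(\log(1/\omega))$ in either direction.

\section{Intuition and Proof Sketch for A Simplified Case}

This section is an outline. The complete proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. As in~\cite{LL}, few activations change during training, so the network is coupled with a pseudo network that is linear in the weights. Two questions remain.
\begin{enumerate}
\item How far from the initialization is a pseudo network that classifies the data?
\item Once the loss is small on average, why is it small at time $T$?
\end{enumerate}

For the first, let $(a,w)\sim\mathcal N(0,I_k)\times\mathcal N(0,I_d)$ be a random unit. Call $(x,y,j)$ a \emph{triple} if $x\in\bigcup_b\mathcal S_{y,b}$ and $j\in[k]\setminus\{y\}$. The gradient of this unit's contribution to $f_y-f_j$ is
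\[
\psi_{x,y,j}(a,w)=(a_y-a_j)\,\one[\ip wx\ge0]\,x .
\]
We regard it as an element of the space $L^2$ of $\R^d$-valued functions of $(a,w)$.

\begin{lemma}[Margin]\label{lem:margin}
Assume \textbf{(A1)(A2)} with $\lambda<1$. For a suitable $C_\lambda$ in~\eqref{eq:H}, every finitely supported probability measure $\mu$ on triples satisfies $\|\E_\mu\psi_{x,y,j}\|_{L^2}^2\ge1/H$.
\end{lemma}

The negative gradient of the loss is a nonnegative combination of the $\psi$'s, so the lemma says that a large error forces a large gradient. By duality it also gives a good solution near the initialization. Comparing SGD with that solution shows that the population losses $L_t$ have average $\tilde O(H/(m\eta T))$.

For the second question we compare SGD with its own iterate at time $s$. The difficulty is that one example can have a loss of order $\sqrt H$, and using this bound in a concentration inequality would cost a power of $H$. But the \emph{difference} between the losses at times $s$ and $t$ is controlled by the distance between the two iterates, and the comparison bounds that same distance. An induction then shows that $L_s$ is at least about the average of $L_s,\dots,L_{T-1}$, for every $s$. This rules out a late rise of the loss.

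\subsection{A Simplified Case: No Variance}

Suppose that $k=2$ and the components are single points $x_1,\dots,x_{2l}$, with labels $y_i=\pm1$. The inner product of two $\psi$'s is a power series in $\ip{x}{x'}$, whose coefficient of degree $2n$ has order $n^{-3/2}$. For a probability vector $\mu$, the term of degree $2n$ is proportional to
\[
\sum_{i,j}\mu_i\mu_jy_iy_j\ip{x_i}{x_j}^{2n}\ \ge\ \frac1{2l}-e^{-n\delta^2},
\]
because pairs with equal labels contribute nonnegatively. Each such term is a squared norm, so we may discard those with $n<\log(4l)/\delta^2$. The others add up to $\tilde\Omega(\delta/l)$.

When the components have diameter $\lambda\delta$, the first term on the right becomes roughly $e^{-n\lambda^2\delta^2}/(2l)$. It eventually exceeds the second exactly when $\lambda<1$, and at that point it has size about $l^{-1/\omega}$. For $\lambda$ near $1$, it is better to combine several degrees with the coefficients of a Chebyshev polynomial.

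\section{Discussion of Insights from the Analysis}

\noindent\textbf{Generalization and the cost of SGD.}
For $\lambda<1$ the nearest neighbor rule is correct on every component from which it has seen a point, so its expected error is at most $kl/N$. SGD on a wide network therefore has the best possible threshold, but not the best possible sample size. It pays a factor $1/\delta$, because one update changes the difference between the outputs at two nearby points by only about $\delta$ times the change in the outputs themselves. Near $\lambda=1$ it also pays a power of $l$, because the variation inside a component smooths the ReLU and the network then behaves like a polynomial of low degree.

\medskip\noindent\textbf{Implicit regularization.}
The distance travelled is $\tilde O(\sqrt{H/m})$. It is set by the structure of the data and depends only logarithmically on the training time and the accuracy. This agrees with the $m^{-1/2}$ scaling measured in the experiments of~\cite{LL}.

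\medskip\noindent\textbf{Effect of random initialization.}
In directions that no training point has visited, the initial weights are never updated. They act as noise of constant size on a test point. In Theorem~\ref{thm:lower}(c) this noise is what forces the network to reach a constant margin before it can classify correctly.

\section{Conclusion}

In the mixture model of Li and Liang, SGD learns whenever the components are smaller than the distance between classes by a fixed factor. For tight components its sample complexity is $kl/(\delta\veps)$ up to logarithms. We do not claim that the width $H^4$ or the powers of $\Lambda$ are optimal. The lower bounds for SGD concern one pass, wide networks and $\eta\le1/m$. It remains open whether several passes, or a regime in which the features move, can match the nearest neighbor rule.

\begin{thebibliography}{99}
\bibitem{ASSK} A. Attia, M. Schliserman, U. Sherman and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. 2025.
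\bibitem{BJKK} R. Basri, D. Jacobs, Y. Kasten and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. NeurIPS, 2019.
\bibitem{BRS} L. Becchetti, M. Russo and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
\bibitem{CCZG} Z. Chen, Y. Cao, D. Zou and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
\bibitem{DGJS} S. Dirksen, M. Genzel, L. Jacques and A. Stollenwerk. The separation capacity of random neural networks. JMLR, 2022.
\bibitem{FVBS} S. Frei, G. Vardi, P. Bartlett and N. Srebro. The double-edged sword of implicit bias: generalization vs.\ robustness in ReLU networks. arXiv:2303.01456, 2023.
\bibitem{HLPR} N. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
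\bibitem{JT} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{KS} A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. JCSS, 2008.
\bibitem{LWYZ} Y. Lei, P. Wang, Y. Ying and D.-X. Zhou. Optimization and generalization of gradient descent for shallow ReLU networks with minimal width. JMLR 27(34), 2026.
\bibitem{LL} Y. Li and Y. Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. NeurIPS, 2018. arXiv:1808.01204.
\bibitem{LY} Y. Liu and J. Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211, 2026.
\bibitem{MOSW} A. Munteanu, S. Omlor, Z. Song and D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. ICML, 2022.
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE JSAIT, 2020.
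\bibitem{SK} M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.
\bibitem{Song} Z. Song. Preprint on the smallest eigenvalue of ReLU NTK Gram matrices, 2026. Cited as reported in Remark 4.7 of~\cite{BRS}.
\bibitem{Tik} K. Tikhomirov. Deep networks learn Gaussian mixtures at near optimal separation. arXiv:2612.17802, 2026.
\end{thebibliography}

\appendix

\section{Proofs for the General Case}\label{app:upper}

In all the proofs we rescale the weights to $W=\sqrt m\,w$ and write $W^t=\sqrt m\,w^{(t)}$. Then
\[
f_i(x,W)=\frac1{\sqrt m}\sum_r a_{i,r}\ReLU(\ip{W_r}x),\qquad W_r^0\sim\mathcal N(0,I),
\]
and $W^t$ follows SGD with learning rate $h=m\eta$. We write $a_r=(a_{i,r})_{i\in[k]}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Put $v(z,y)=1-o_y(z)$. The loss has the following properties.
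\begin{enumerate}
\item[(F1)] $\CE$ is convex in $z$, $\|\nabla_z\CE\|_1=2v$, and $v\le\min\{1,\CE\}$.
\item[(F2)] Both $\CE$ and $\log\CE$ are $2$-Lipschitz in $z$ for $\|\cdot\|_\infty$. This follows from (F1).
\item[(F3)] If $z_j\ge z_y$ for some $j\ne y$, then $\CE\ge\log2$. If $z_y-z_j\ge\Lambda$ for all $j\neq y$, then $\CE\le ke^{-\Lambda}$.
\end{enumerate}
The gradient on one example is
\begin{equation}\label{eq:grad}
\nabla_{W_r}\CE=\frac{\ip{a_r}{o-e_y}}{\sqrt m}\,\one[\ip{W_r}x\ge0]\,x,
\qquad\text{so}\qquad \|\nabla_{W_r}\CE\|\le\frac{2v\|a_r\|_\infty}{\sqrt m}.
\end{equation}

For the rest of this appendix we assume the hypotheses of Theorem~\ref{thm:main}. Thus $h\le\Lambda^{-5}$ and $hT\ge H\Lambda^3/\veps$. By taking $C_0$ large, we may assume that $\Lambda$ exceeds any given constant and that $e^{-\Lambda}$ is below any given power of $\veps\zeta/(kmN)$. Put
\[
\theta=\frac1\Lambda,\qquad \tau=\frac{H\Lambda^3}{\sqrt m},\qquad
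\mathcal W=\{W:\ \|W_r-W_r^0\|\le\tau\text{ for all }r\}.
\]

\subsection{Coupling}

The pseudo network with the activation pattern of $W$ is
\[
g_i(x,V;W)=\frac1{\sqrt m}\sum_ra_{i,r}\one[\ip{W_r}x\ge0]\ip{V_r}x .
\]
It is linear in $V$, and $g(x,W;W)=f(x,W)$.

\begin{lemma}[Coupling]\label{lem:coupling}
Suppose that all $|a_{i,r}|\le\sqrt\Lambda$, and let $x$ be a unit vector. For all $V,W$,
\begin{equation}\label{eq:lip}
\|f(x,V)-f(x,W)\|_\infty\le\sqrt\Lambda\,\|V-W\|.
\end{equation}
If at most $2\tau m$ units have $|\ip{W_r^0}x|\le\tau$, then $\|g(x,V;W)-f(x,V)\|_\infty\le\theta/4$ for all $V,W\in\mathcal W$.
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:lip} follows from Cauchy--Schwarz. A unit contributes to $g(x,V;W)-f(x,V)$ only if its activations under $V$ and $W$ differ. Then $|\ip{W^0_r}x|\le\tau$, and so $|\ip{V_r}x|\le2\tau$. The total is at most
$m^{-1/2}\cdot2\tau m\cdot\sqrt\Lambda\cdot2\tau=4H^2\Lambda^{13/2}/\sqrt m\le4\Lambda^{-3/2}\le\theta/4$.
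\end{proof}

\subsection{Separation $\implies$ Margin Large}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
For unit vectors with $\rho=\ip x{x'}$, the probability that $\ip wx$ and $\ip w{x'}$ are both nonnegative is $1/4+\arcsin(\rho)/(2\pi)$. Hence
\[
\ip{\psi_{x,y,j}}{\psi_{x',y',j'}}_{L^2}=\ip{e_y-e_j}{e_{y'}-e_{j'}}\Big(\frac\rho4+\sum_{n\ge1}c_n\rho^{2n}\Big),
\qquad
c_n=\frac{\binom{2n-2}{n-1}}{2\pi\,4^{n-1}(2n-1)}\ge\frac{n^{-3/2}}{26}.
\]
The last step uses $\binom{2n-2}{n-1}4^{1-n}\ge1/(2\sqrt n)$. Let $M_n=\E_\mu[(e_y-e_j)\otimes x^{\otimes2n}]$. The term $\rho/4$ contributes a squared norm, so
\begin{equation}\label{eq:series}
\|\E_\mu\psi\|_{L^2}^2\ge\frac1{26}\sum_{n\ge1}n^{-3/2}\|M_n\|^2 .
\end{equation}

Put $s=\delta^2/2\le1$, $\alpha=(1-\lambda^2s)^2>0$, $\beta=(1-s)^2$ and $q=\lceil\delta^{-2}\rceil$. Then $1\le q\delta^2\le2$. By \textbf{(A1)}, $\rho^2\ge\alpha$ within a component and $\rho^2\le\beta$ between classes. We have
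\begin{equation}\label{eq:ab}
\beta/\alpha\le e^{-\omega\delta^2},\qquad \alpha^q\ge\omega^2,\qquad \alpha\ge(\beta/\alpha)^{\lambda^2/\omega}\ \text{ if }\beta>0.
\end{equation}
These follow, in order, from $(1-s)/(1-\lambda^2s)\le1-\omega s$ and from the Bernoulli inequalities $1-\lambda^2s\ge\omega^s$ and $1-\lambda^2s\ge(1-s)^{\lambda^2}$. We now prove one bound for each term in the definition of $\chi$.

\medskip\noindent\emph{The exponent $1/\omega$.}
Let $p\ge1$ be the least integer with $(\beta/\alpha)^p\le1/(2l)$. By minimality and~\eqref{eq:ab},
\[
p-1\le\frac{\log(2l)}{\omega\delta^2},\qquad \alpha^{p-1}\ge(2l)^{-\lambda^2/\omega}.
\]
Fix $n\ge p$. Write $M_n=\sum_ie_i\otimes(A_i-A_i')$, where $A_i=\E_\mu[\one[y=i]x^{\otimes2n}]$ and $A_i'=\E_\mu[\one[j=i]x^{\otimes2n}]$. Let $\pi_i=\mu(y=i)$ and $\pi_i'=\mu(j=i)$.

Assign each point to one component that contains it. All pairs of points contribute nonnegatively to $\|A_i\|^2$. Keeping the pairs in the same component and applying Cauchy--Schwarz gives $\|A_i\|^2\ge\alpha^n\pi_i^2/l$. Since $j=i$ implies $y\ne i$, we also have $\ip{A_i}{A_i'}\le\beta^n\pi_i\pi_i'$. So if $\pi_i>0$,
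\[
\|A_i-A_i'\|\ge\|A_i\|-\frac{\ip{A_i}{A_i'}}{\|A_i\|}
\ge\sqrt{\frac{\alpha^n}l}\Big(\pi_i-\frac{l\beta^n}{\alpha^n}\pi_i'\Big)
\ge\sqrt{\frac{\alpha^n}l}\Big(\pi_i-\frac{\pi_i'}2\Big).
\]
The final bound is trivial if $\pi_i=0$. Both $\pi$ and $\pi'$ sum to one. Summing over $i$ and applying Cauchy--Schwarz gives $\|M_n\|^2\ge\alpha^n/(4kl)$.

For the $q$ values $p\le n<p+q$ we have $\alpha^n\ge\omega^2(2l)^{-\lambda^2/\omega}$ and $n\le4\log(2l)/(\omega\delta^2)$. By~\eqref{eq:series},
\begin{equation}\label{eq:first}
\|\E_\mu\psi\|_{L^2}^2\ge\frac{\omega^{7/2}\,\delta}{416\,k\,(2l)^{1/\omega}\log^{3/2}(2l)}.
\end{equation}

\medskip\noindent\emph{The exponent $8\log_2(3/\omega)/\sqrt\omega$.}
Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D=\lceil\log_2(4l/\omega)/\sqrt\omega\rceil$. It is bounded by $1$ in absolute value on $[0,1]$. On $[1+\omega,\infty)$ it is at least $\frac12(1+\sqrt\omega)^D\ge\frac122^{D\sqrt\omega}\ge2l/\omega$. By the three-term recurrence, its coefficients have absolute sum at most $3^D$. Put $z_0=\alpha^qe^{-\omega}\in[\omega^2/3,1]$ and
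\[
P(z)=\mathsf T_D(z/z_0)^2=\sum_{t=0}^{2D}P_tz^t,\qquad\text{so that}\qquad
\|P\|_1:=\sum_t|P_t|\le(3/z_0)^{2D}\le(3/\omega)^{4D}.
\]
Fix $n\in[q]$. The function $\phi(\rho)=\rho^{2n}P(\rho^{2q})$ is nonnegative. Between classes, $\rho^{2q}\le\beta^q\le z_0$, so $\phi\le1$. Within a component, $\rho^{2q}/z_0\ge1+\omega$, so $\phi\ge\alpha^q(2l/\omega)^2\ge4l^2$.

Choose any points $x_{i,b}\in\mathcal S_{i,b}$. The tensors $Y_{n'}=\sum_{i,b}e_i\otimes x_{i,b}^{\otimes2n'}$ have norm at most $l\sqrt k$, and
\[
\sum_{t=0}^{2D}P_t\ip{Y_{n+qt}}{M_{n+qt}}
=\E_\mu\sum_{b=1}^l\big[\phi(\ip x{x_{y,b}})-\phi(\ip x{x_{j,b}})\big]\ge4l^2-l\ge l .
\]
So $\|M_{n+qt}\|^2\ge1/(k\|P\|_1^2)$ for some $t\le2D$. As $n$ ranges over $[q]$, this gives $q$ distinct indices, each at most $3qD$. By~\eqref{eq:series},
\begin{equation}\label{eq:second}
\|\E_\mu\psi\|_{L^2}^2\ge\frac{c\,\delta}{k\,D^{3/2}(3/\omega)^{8D}}.
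\end{equation}
Up to factors that depend only on $\lambda$, we have $D\lesssim\log(2l)$ and $(3/\omega)^{8D}\lesssim l^{8\log_2(3/\omega)/\sqrt\omega}$.

The lemma follows from~\eqref{eq:first} and~\eqref{eq:second}. For $\lambda\le1/2$ we have $\chi=1/\omega$, and~\eqref{eq:first} gives a bounded $C_\lambda$.
\end{proof}

We next pass to finite width. To avoid a union bound over the input space, we allow a very small set of exceptional inputs.

\begin{lemma}[A good solution near the initialization]\label{lem:init}
With probability at least $1-\zeta/3$ over the initialization, all $|a_{i,r}|\le\sqrt\Lambda$, and there are $W^*\in\mathcal W$ and a set $\mathcal G$ of examples such that:
\begin{enumerate}
\item[(i)] $\|W^*-W^0\|^2\le50H\Lambda^2$ and $\mathcal D(\mathcal G)\ge1-e^{-\Lambda/2}$;
\item[(ii)] $\|g(x,V;W)-f(x,V)\|_\infty\le\theta/4$ for all $(x,y)\in\mathcal G$ and $V,W\in\mathcal W$;
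\item[(iii)] $\CE(f(x,W^*),y)\le1/T$ for all $(x,y)\in\mathcal G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be the point of least norm in the closed convex hull of the $\psi_{x,y,j}$ in $L^2$. Then $\ip z{\psi}_{L^2}\ge\|z\|_{L^2}^2$ for every triple, and $\|z\|_{L^2}^2\ge1/H$ by Lemma~\ref{lem:margin}. The bound $\|\psi(a,w)\|\le2\|a\|_\infty$ is preserved, almost everywhere, by convex combinations and $L^2$ limits. So a version of $u=z/\|z\|_{L^2}^2$ satisfies
\[
\ip u{\psi_{x,y,j}}_{L^2}\ge1,\qquad\|u\|_{L^2}^2\le H,\qquad\|u(a,w)\|\le2H\|a\|_\infty .
\]
Let $\bar u=u\,\one[\|a\|_\infty\le\sqrt\Lambda]$. This truncation changes each inner product by at most
$4Hk\,\E[a_1^2\one[|a_1|>\sqrt\Lambda]]\le4\sqrt6\,Hke^{-\Lambda/4}\le1/8$, since $H\le m$. Put $U_r=\bar u(a_r,W^0_r)/\sqrt m$.

The bound on the $a_{i,r}$ fails with probability at most $2kme^{-\Lambda/2}$. The quantity $\|U\|^2$ is an average of $m$ independent terms in $[0,4H^2\Lambda]$ with mean at most $H$. By Hoeffding's inequality, $\|U\|^2\le2H$ except with probability $\exp(-m/(8H^2\Lambda^2))$.

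Let $\mathcal G$ consist of the examples $(x,y)$, with $x\in\bigcup_b\mathcal S_{y,b}$, that have the three properties below. For each property we bound the failure probability for a fixed example.
\begin{enumerate}
\item $\|f(x,W^0)\|_\infty\le\Lambda$. Given $W^0$, each output is a centered Gaussian with variance at most $\frac1m\sum_r\ip{W_r^0}x^2$. This exceeds $2$ with probability at most $e^{-m/8}$. The failure probability is at most $e^{-m/8}+2ke^{-\Lambda^2/4}$.
\item At most $2\tau m$ units have $|\ip{W^0_r}x|\le\tau$. Each unit does so with probability at most $\tau$. By Hoeffding, the failure probability is at most $e^{-2m\tau^2}$.
\item $g_y(x,U;W^0)-g_j(x,U;W^0)\ge3/4$ for all $j\ne y$. The left side is the average of the $m$ terms $\ip{\bar u(a_r,W_r^0)}{\psi_{x,y,j}(a_r,W_r^0)}$. These have mean at least $7/8$ and absolute value at most $4H\Lambda$. By Hoeffding, the failure probability is at most $k\exp(-m/(2048H^2\Lambda^2))$.
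\end{enumerate}
The three bounds sum to at most $e^{-\Lambda}$. By Fubini's theorem and Markov's inequality, $\mathcal D(\mathcal G)\ge1-e^{-\Lambda/2}$ except with probability $e^{-\Lambda/2}$. All the exceptional events together have probability at most $\zeta/3$.

Set $W^*=W^0+5\Lambda U$. Each unit moves by at most $10H\Lambda^{3/2}/\sqrt m\le\tau$, so $W^*\in\mathcal W$, and (i) holds. Part (ii) is Lemma~\ref{lem:coupling}. Finally, $g(x,W^*;W^0)=f(x,W^0)+5\Lambda g(x,U;W^0)$. So on $\mathcal G$,
\[
f_y(x,W^*)-f_j(x,W^*)\ge-2\Lambda+\tfrac{15}4\Lambda-\tfrac\theta2\ge\Lambda ,
\]
and (iii) follows from (F3).
\end{proof}

\subsection{Convergence}

Fix an initialization as in Lemma~\ref{lem:init}. All $N$ samples lie in $\mathcal G$ except with probability $Ne^{-\Lambda/2}\le\zeta/3$, and we condition on this event. The samples are then independent with law $\mathcal D_{\mathcal G}=\mathcal D(\cdot\mid\mathcal G)$.

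Let $L(W)$ be the expected loss under $\mathcal D_{\mathcal G}$, and let $L_t=L(W^t)$. Let $\hat L_t(W)$ be the average loss on $\mathcal B_t$, and let $v_t$ be the average of $v(f(x,W^t),y)$ on $\mathcal B_t$. We write $\E_t$ for expectation given the batches before $\mathcal B_t$. By (F1) and~\eqref{eq:grad}, the batch gradient $G_t$ satisfies
\begin{equation}\label{eq:G}
\|G_{t,r}\|\le2v_t\sqrt{\Lambda/m},\qquad\|G_t\|\le2v_t\sqrt\Lambda,\qquad v_t\le\min\{1,\hat L_t(W^t)\}.
\end{equation}

\begin{lemma}[One step]\label{lem:step}
If $W^t,V\in\mathcal W$, then
\[
\|W^{t+1}-V\|^2\le\|W^t-V\|^2+2h\big[\hat L_t(V)-\hat L_t(W^t)+\theta v_t\big].
\]
\end{lemma}

\begin{proof}
The inner product $\ip{G_t}{W^t-V}$ is the batch average of
$\ip{\nabla_z\CE(f(x,W^t),y)}{f(x,W^t)-g(x,V;W^t)}$.
By (F1) and Lemma~\ref{lem:init}(ii), replacing $g(x,V;W^t)$ by $f(x,V)$ changes this average by at most $\theta v_t/2$. Convexity in $z$ then gives
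$\ip{G_t}{W^t-V}\ge\hat L_t(W^t)-\hat L_t(V)-\theta v_t/2$.
Also $h^2\|G_t\|^2\le4\Lambda h^2v_t\le h\theta v_t$. Now expand $\|W^t-hG_t-V\|^2$.
\end{proof}

\begin{lemma}[Average loss]\label{lem:avg}
For every $t\le T$ we have $W^t\in\mathcal W$ and $\|W^t-W^*\|^2\le51H\Lambda^2$. With probability at least $1-e^{-\Lambda}$,
\[
\frac1T\sum_{t<T}L_t\le\frac{106\,\veps}{\Lambda}.
\]
\end{lemma}

\begin{proof}
Suppose that $W^0,\dots,W^{t-1}\in\mathcal W$. Sum Lemma~\ref{lem:step} with $V=W^*$, using $\hat L_s(W^*)\le1/T$ and $\theta v_s\le\hat L_s(W^s)/2$. This gives
\begin{equation}\label{eq:regret}
\|W^t-W^*\|^2+h\sum_{s<t}\hat L_s(W^s)\le50H\Lambda^2+2h\le51H\Lambda^2 .
\end{equation}
By~\eqref{eq:G}, $\|W^t_r-W^0_r\|\le102H\Lambda^{5/2}/\sqrt m\le\tau$. So $W^t\in\mathcal W$, and the first claim follows by induction.

By (F2) and~\eqref{eq:lip}, the loss of $W^t$ on any example in $\mathcal G$ is at most $1+2\sqrt\Lambda\|W^t-W^*\|\le H\Lambda^2$. Apply Lemma~\ref{lem:mart} to $X_t=-\hat L_t(W^t)$ with $\vartheta=1/2$. Together with~\eqref{eq:regret}, it gives
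\[
\sum_{t<T}L_t\le2\sum_{t<T}\hat L_t(W^t)+4H\Lambda^3\le\frac{106H\Lambda^2}h .
\]
The second claim follows from $hT\ge H\Lambda^3/\veps$.
\end{proof}

\begin{lemma}[Suffix sums]\label{lem:suffix}
Let $S_n=\sum_{t=T-n}^{T-1}L_t$. For each $n\in[T]$, with probability at least $1-e^{-\Lambda}$,
\[
nL_{T-n}\ge(1-5\theta)S_n-4\Lambda .
\]
\end{lemma}

\begin{proof}
Let $s=T-n$ and condition on the batches before $\mathcal B_s$. Define the radius $D>0$ by $D^2=4h(nL_s+3\Lambda)$. For $s\le t<T$ put
\[
I_t=\one[\|W^t-W^s\|\le D],\qquad X_t=I_t\big[\hat L_t(W^s)-\hat L_t(W^t)+\theta v_t\big].
\]
By (F2) and~\eqref{eq:lip}, $|X_t|\le b:=2\sqrt\Lambda D+\theta$. Since $I_t$ is determined before batch $t$, we have $\E_tX_t\le I_t[L_s-(1-\theta)L_t]$ and $\E_t|X_t|\le I_t[L_s+L_t]$. Apply Lemma~\ref{lem:mart} with $\vartheta=\theta$. With probability at least $1-e^{-\Lambda}$, for all $t'\in(s,T]$,
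\[
\sum_{t=s}^{t'-1}X_t\le\sum_{t=s}^{t'-1}I_t\big[(1+\theta)L_s-(1-2\theta)L_t\big]+b\Lambda^2 .
\]
By the AM--GM inequality and $h\le\Lambda^{-5}$,
\[
2hb\Lambda^2=4h\Lambda^{5/2}D+2h\Lambda\le\theta D^2+4h^2\Lambda^6+2h\Lambda\le\theta D^2+6h\Lambda .
\]
Suppose that $I_s=\dots=I_{t'-1}=1$. Summing Lemma~\ref{lem:step} with $V=W^s$ gives
\begin{equation}\label{eq:window}
\|W^{t'}-W^s\|^2+2h(1-2\theta)\sum_{t=s}^{t'-1}L_t\le2h(1+\theta)nL_s+\theta D^2+6h\Lambda .
\end{equation}
Since $\theta\le1/4$, the right side is at most $D^2$, so $\|W^{t'}-W^s\|\le D$. As $I_s=1$, induction shows that~\eqref{eq:window} holds for $t'=T$. Dividing by $2h$,
\[
(1-2\theta)S_n\le(1+3\theta)nL_s+6+3\Lambda .
\]
The lemma follows because $(1-2\theta)/(1+3\theta)\ge1-5\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusions of Lemma~\ref{lem:avg} and of Lemma~\ref{lem:suffix} for all $n\in[T]$. Since $S_{n-1}=S_n-L_{T-n}$, for $2\le n\le T$ we have
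\[
\frac{S_{n-1}}{n-1}\le\Big(1+\frac{5\theta}{n-1}\Big)\frac{S_n}n+\frac{4\Lambda}{n(n-1)} .
\]
The product of all the factors in parentheses is at most $\exp(5\theta(1+\log T))\le2$. Iterating, we get $S_n/n\le2(S_T/T+4\Lambda/n)$ for every $n\in[T]$. Take $n=\lceil\Lambda^2/\veps\rceil$, which is at most $T$ because $T\ge\Lambda^8/\veps$. Then
\[
S_n/n\le220\,\veps/\Lambda\qquad\text{and}\qquad S_n\le440\Lambda .
\]

We now show that the network hardly moves in these last $n$ steps. Apply Lemma~\ref{lem:mart} to $v_t\in[0,1]$ with $\vartheta=1$. Since $\E_tv_t\le L_t$, except with probability $e^{-\Lambda}$,
\[
\sum_{t=T-n}^{T-1}v_t\le2S_n+\Lambda\le881\Lambda .
\]
By~\eqref{eq:G} and~\eqref{eq:lip}, for every unit vector $x$ and every $t\in[T-n,T)$,
\[
\|f(x,W^T)-f(x,W^t)\|_\infty\le1762\,h\Lambda^2\le1/4 .
\]
As $\log\CE$ is $2$-Lipschitz, $L_T\le e^{1/2}L_t$ for each such $t$. Averaging gives $L_T\le440\veps/\Lambda\le\veps/4$. By (F3),
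\[
\err(w^{(T)})\le\frac{L_T}{\log2}+e^{-\Lambda/2}\le\veps .
\]
The total failure probability is at most $2\zeta/3+(T+2)e^{-\Lambda}\le\zeta$. Lemmas~\ref{lem:init} and~\ref{lem:avg} also give $\|W^t-W^0\|\le(\sqrt{50}+\sqrt{51})\Lambda\sqrt H$, which implies the distance bound.
\end{proof}

\subsection{Technical Lemmas}

We used the following standard form of Freedman's inequality.

\begin{lemma}\label{lem:mart}
Let $(X_t)$ be an adapted sequence with $|X_t|\le b$, let $\E_t$ denote expectation given the past of $X_t$, and let $\vartheta\in(0,1]$. With probability at least $1-e^{-\Lambda}$, for all $n$,
\[
\sum_{t<n}X_t\le\sum_{t<n}\big(\E_tX_t+\vartheta\,\E_t|X_t|\big)+\frac{b\Lambda}\vartheta .
\]
\end{lemma}

\begin{proof}
We have $e^z\le1+z+z^2$ for $|z|\le1$, and $X_t^2\le b|X_t|$. So $\E_te^{\vartheta X_t/b}\le\exp(\frac\vartheta b(\E_tX_t+\vartheta\E_t|X_t|))$. Thus $\exp(\frac\vartheta b\sum_{t<n}(X_t-\E_tX_t-\vartheta\E_t|X_t|))$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.
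\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We keep the rescaled weights $W$, the rate $h=m\eta\le1$ and formula~\eqref{eq:grad}. Other notation is local to each subsection.

\subsection{The Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $x_s=\sqrt{1-\delta^2/2}\,e_0+(\delta/\sqrt2)e_s$ for $s\in[2N+2]$, where the $e$'s are orthonormal. Any two of these unit vectors have inner product $1-\delta^2/2\ge0$ and distance $\delta$. Let $x$ be uniform on the first $2N$ points, and give these points independent uniform labels. Put one of the remaining two points in each class, so that neither class is empty. Every such labeling satisfies \textbf{(A1)} with $\lambda=l=1$. A test point is unseen with probability at least $1/2$, and its label is then independent of the sample. So the expected error, averaged over labelings, is at least $1/4$. It is therefore at least $1/4$ for some labeling.
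\end{proof}

\subsection{The Sample Size}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{The distribution.}
Form $\lfloor k/2\rfloor$ disjoint couples of classes. For each couple $(y_+,y_-)$ create $l-1$ pairs of points
\[
x^\pm=\kappa e\pm(\delta/2)e',\qquad\kappa=\sqrt{1-\delta^2/4},
\]
with labels $y_\pm$. Each pair has its own orthonormal vectors $e,e'$, and different pairs lie in orthogonal planes. There are $P\ge kl/6$ pairs. Give each of their points mass $16\veps/P$. Let the remaining components be single points in further orthogonal directions, and give one of them the remaining mass. Then \textbf{(A1)} holds with $\lambda=0$.

Let $K=\log(2k)$ and $n_*=c_1/(\delta K^2)$, where $c_1\le1$ is a small constant. The constants $C$ below do not depend on $c_1$. Fix a pair, and condition on the positions in the sample at which it occurs. Let $n$ be their number. We will prove:
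\begin{equation}\label{eq:claim}
\text{if $n\le n_*$, then $x^+$ and $x^-$ are both classified correctly with probability at most $3/4$.}
\end{equation}
This suffices. If $N\le n_*P/(64\veps)$, then $\E n\le n_*/2$, so each pair contains an error with probability at least $1/8$. Hence, with probability at least $1/16$, more than $P/16$ pairs contain an error, and then $\err>\veps$.

\medskip\noindent\emph{The outputs at the two points stay close.}
Samples outside the pair do not change the projections of the weights on its plane, and these projections determine $f(x^\pm,W)$. So we work in the plane. Let $F=f_{y_+}-f_{y_-}$. If $n=0$, then $F(x^+,W^T)=F(x^+,W^0)$ has a symmetric law and~\eqref{eq:claim} holds. Assume $1\le n\le n_*$, so that $K^2\delta n\le c_1$. Put
\[
\bar h=h/B\le1,\qquad A_r=\|a_r\|_\infty,\qquad d_r=a_{y_+,r}-a_{y_-,r},\qquad \tau_r=2n\bar hA_r/\sqrt m .
\]
We have $\E A_r^2\le CK$ and $\E A_r^3\le CK^{3/2}$. Call $W$ \emph{admissible} if $\|W_r-W_r^0\|\le\tau_r$ for all $r$. By~\eqref{eq:grad}, every iterate is admissible, whichever of the two points the $n$ samples are.

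Let $(g_r,g_r')$ be the coordinates of $W^0_r$ in the basis $e,e'$. For any $w$,
\[
\ReLU(\ip w{x^+})-\ReLU(\ip w{x^-})=\delta\ip w{e'}\int_{-1/2}^{1/2}\one[\ip w{\kappa e+s\delta e'}\ge0]\,ds .
\]
It follows that every admissible $W$ has $\|f(x^+,W)-f(x^-,W)\|_\infty\le\Gamma$, where
\[
\Gamma=\|f(x^+,W^0)-f(x^-,W^0)\|_\infty+\frac\delta{\sqrt m}\sum_rA_r\Big(\tau_r+|g_r'|\int_{-1/2}^{1/2}\one[|\kappa g_r+s\delta g_r'|\le\tau_r]\,ds\Big).
\]
Given $W^0$, the first term is the largest absolute value of $k$ centered Gaussians with variance at most $\frac{\delta^2}m\sum_r(g_r')^2$. The density of $\kappa g_r$ is at most $1/2$, so given $a_r$ and $g_r'$ the integral has mean at most $\tau_r$. Hence $\E\Gamma\le CK\delta(1+n\bar h)$. By Markov's inequality, with probability at least $0.98$ over the initialization,
\begin{equation}\label{eq:Gamma}
\Gamma\le CK\delta(1+n\bar h)\le\frac{2Cc_1}K\qquad\text{and}\qquad\frac1m\sum_rA_r^2\le CK .
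\end{equation}
If both points are classified correctly, then $F(x^+,W^T)>0>F(x^-,W^T)$, and therefore
\begin{equation}\label{eq:narrow}
0<F(x^+,W^T)\le2\Gamma .
\end{equation}
We show that this short interval is often missed.

\medskip\noindent\emph{Case 1: $n\bar hK\le\sqrt{c_1}$.}
Under~\eqref{eq:Gamma}, training changes $F(x^+,\cdot)$ by at most $m^{-1/2}\sum_r2A_r\tau_r\le C\sqrt{c_1}$. So~\eqref{eq:narrow} forces $|F(x^+,W^0)|\le C\sqrt{c_1}$. Given $W^0$, the variable $F(x^+,W^0)$ is Gaussian with variance $\frac2m\sum_r\ReLU(\ip{W_r^0}{x^+})^2$. This variance has mean $1$. Since $m\ge C$, it is at least $1/2$ with probability $0.99$. For small $c_1$, \eqref{eq:claim} follows.

\medskip\noindent\emph{Case 2: $n\bar hK>\sqrt{c_1}$.}
Now $K\delta\le c_1/(Kn)<\sqrt{c_1}\,\bar h$ and $K\delta n\bar h\le c_1\bar h$. So~\eqref{eq:Gamma} gives $\Gamma\le C\sqrt{c_1}\,\bar h<\bar h/4$.

Fix the first $n-1$ samples of the pair. Let $W$ be the weights just before the batch that contains the last one, and let $W^\pm$ be the final weights if that sample is $x^\pm$. With $o^\pm=o(f(x^\pm,W))$,
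\[
W_r^+-W_r^-=\frac{\bar h}{\sqrt m}\Big(\ip{a_r}{e_{y_+}-o^+}\one[\ip{W_r}{x^+}\ge0]\,x^+-\ip{a_r}{e_{y_-}-o^-}\one[\ip{W_r}{x^-}\ge0]\,x^-\Big).
\]
Call $r$ \emph{stable} if $|\ip{W^0_r}{x^+}|>\tau_r+\delta|g_r'|$. A stable unit has the same activation at $x^+$ and $x^-$ for all admissible weights. Consider the contribution of unit $r$ to $F(x^+,W^+)-F(x^+,W^-)$. A stable inactive unit contributes $0$. An unstable unit contributes at most $8\bar hA_r^2/m$ in absolute value. A stable active unit contributes
\[
\frac{\bar h}m\,d_r\Big(d_r+\ip{a_r}{o^--o^+}+\frac{\delta^2}2\ip{a_r}{e_{y_-}-o^-}\Big).
\]
The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|o^+-o^-\|_1\le2\Gamma$. Using $|d_r|\le2A_r$, we get
\[
\frac{F(x^+,W^+)-F(x^+,W^-)}{\bar h}\ge\frac1m\sum_rd_r^2\,\one[\ip{W_r^0}{x^+}>0]-\frac{12}m\sum_{r\text{ unstable}}A_r^2-\frac{4\Gamma+2\delta^2}m\sum_rA_r^2 .
\]
The right side depends only on the initialization. Its first term has mean $1$ and is at least $3/4$ with probability $0.99$. Given $a_r$, unit $r$ is unstable with probability at most $\tau_r+\delta$. Since $m\ge\delta^{-2}$, the second term has mean at most $CK^{3/2}n\delta\le Cc_1$, and is at most $100Cc_1$ with probability $0.99$. The third is at most $Cc_1$ under~\eqref{eq:Gamma}.

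So for small $c_1$, with probability at least $0.96$, the two possible values of $F(x^+,W^T)$ differ by at least $\bar h/2>2\Gamma$. At most one of them satisfies~\eqref{eq:narrow}. The last sample is an independent fair choice between $x^+$ and $x^-$. Hence both points are correct with probability at most $0.54$, which proves~\eqref{eq:claim}.
\end{proof}

\subsection{The Exponent Near the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Put $R=1/100$, $\nu=\sqrt{1-R^2}$ and $s=\sqrt{2\omega}/R$. For small $\omega$ we have $\omega\le s\le1/100$ and $\omega\le R^2$. Define
\[
D=\Big\lfloor\frac{\log l}{\log(1/s)}\Big\rfloor\ge1,\qquad
J=D\Big\lfloor\frac1{100s}\Big\rfloor\ge\frac{c\log l}{\sqrt\omega\,\log(1/\omega)} .
\]
It suffices to prove the conclusion when $T\le2^J$.

\medskip\noindent\emph{Centers with matching moments.}
Let $\mathcal U_0$ be a maximal set of unit vectors in $\R^{D+1}$ with $\|u\pm u'\|\ge s$ for all distinct $u,u'\in\mathcal U_0$. The balls of radius $2s$ around $\pm\mathcal U_0$ cover the shell $1-s\le\|z\|\le1$, which is at least an $s$ fraction of the unit ball. So $|\mathcal U_0|\ge(2s)^{-D}/4$.

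On the sphere, the polynomials of degree at most $J$ are spanned by monomials in which the last variable has exponent $0$ or $1$. The dimension of this space is therefore at most
\[
2\binom{D+J}D\le2\big(e(1+J/D)\big)^D\le2(18s)^{-D}<|\mathcal U_0| .
\]
So the evaluations at some set of at most $2(18s)^{-D}+1\le s^{-D}\le l$ points of $\mathcal U_0$ are linearly dependent. This gives a set $\mathcal U\subseteq\mathcal U_0$ with $|\mathcal U|\le l$, and nonzero reals $(\mu_u)_{u\in\mathcal U}$, such that
\begin{equation}\label{eq:moments}
\sum_u|\mu_u|=1,\qquad\sum_u\mu_uP(u)=0\quad\text{for every polynomial $P$ of degree at most }J .
\end{equation}

\medskip\noindent\emph{The distribution.}
The component with center $u$ is uniform on the $2N$ points $Ru+\nu e_{u,i}$, $i\in[2N]$. The vectors $e_{u,i}$ are orthonormal and orthogonal to $\R^{D+1}$. Its label is $1$ if $\mu_u>0$ and $2$ otherwise, and both labels occur by~\eqref{eq:moments}. The components have equal mass. We repeat components with mass zero so that each class has $l$ of them.

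Put $\delta^2=2\nu^2+2\omega\in[1,2]$. Points with different centers have $|\ip x{x'}|\le R^2(1-s^2/2)=1-\delta^2/2$. Distinct points with the same center have squared distance $\delta^2-2\omega\le\lambda^2\delta^2$. So \textbf{(A1)} holds.

\medskip\noindent\emph{The smoothed network has a small margin.}
Let $g$ be a standard Gaussian, let $\varphi(z)=\E\,\ReLU(z+\nu g)$, and let $d_r=a_{1,r}-a_{2,r}$. Define
\[
\bar F(u)=\frac1{\sqrt m}\sum_rd_r\varphi(R\ip{W_r^T}u),\qquad\Psi(w)=\sum_u\mu_u\varphi(R\ip wu).
\]
Put $n=J+1$. The function $\varphi''$ is the density of $\mathcal N(0,\nu^2)$. Fourier inversion and $\E|g|^j\le j^{j/2}$ give $|\varphi^{(n)}|\le\nu^{1-n}\E|g|^{n-2}\le(2\sqrt n)^n$. By~\eqref{eq:moments}, $\Psi$ does not change if we subtract from $\varphi$ its Taylor polynomial of degree $J$ at $0$. Taylor's theorem then shows that $|\Psi(w)|$ and $\sup_{\|w'-w\|\le1}\|\nabla\Psi(w')\|$ are both at most
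\[
\Phi(w)=\frac{n(2R\sqrt n)^n}{n!}\sum_u|\mu_u|\,(1+|\ip wu|)^n .
\]
We have $(\E(1+|g|)^{2n})^{1/2}\le(3\sqrt n)^n$ and $n!\ge(n/e)^n$. Hence $(\E\,\Phi(W_r^0)^2)^{1/2}\le n(6eR)^n\le3^{-n}$.

With probability at least $0.9$, the initialization has the following three properties.
\begin{enumerate}
\item[(i)] $\max_r|d_r|\le m^{1/4}$ and $\frac1m\sum_rd_r^4\le C$. This follows from the Gaussian tail bound and Markov's inequality.
\item[(ii)] $\frac1m\sum_rd_r^2\,\one[\ip{W_r^0}u\ge0]\ge1/2$ for every $u\in\mathcal U$. This follows from Chebyshev's inequality and a union bound, since $m\ge Cl$.
\item[(iii)] $\big|m^{-1/2}\sum_rd_r\Psi(W_r^0)\big|+\frac Tm\sum_rd_r^2\,\Phi(W_r^0)\le400\,T3^{-n}$. This follows from Markov's inequality, since the left side has mean at most $(\sqrt2+2T)3^{-n}$.
\end{enumerate}
They involve only the top layer and the first $D+1$ coordinates of the weights. Assume that they hold. For $k=2$, formula~\eqref{eq:grad} gives $\|W_r^T-W_r^0\|\le T|d_r|/\sqrt m$, which is at most $1$ because $m\ge T^4$. By (iii),
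\[
\sum_u\mu_u\bar F(u)=\frac1{\sqrt m}\sum_rd_r\Psi(W_r^T)\le400\,(2/3)^J .
\]
So some center $u$ has $\operatorname{sign}(\mu_u)\bar F(u)\le400(2/3)^J$.

\medskip\noindent\emph{Unseen points receive independent noise.}
Condition on the sample, and on the whole initialization except its coordinates along the vectors $e_{u',i}$ of unseen points. Training neither reads nor changes those coordinates. So they remain independent standard Gaussians, while $\bar F$ and the center $u$ above are determined. Put $z_r=R\ip{W_r^T}u$. For an unseen point $x$ with center $u$,
\[
f_1(x,W^T)-f_2(x,W^T)=\bar F(u)+\xi,\qquad\xi=\frac1{\sqrt m}\sum_rd_rZ_r,\qquad Z_r=\ReLU(z_r+\nu g_r)-\varphi(z_r),
\]
where the $g_r$ are independent standard Gaussians. The $Z_r$ are centered, and $\E Z_r^4\le12$ because $\ReLU$ is $1$-Lipschitz. If $\ip{W_r^0}u\ge0$, then $z_r\ge-1$, so $Z_r$ has slope $\nu$ in $g_r$ on $[2,\infty)$, and $\E Z_r^2\ge c$. By (i) and (ii), $\E\xi^2\ge c$ and $\E\xi^4\le C$.

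H\"older's inequality now gives $\E|\xi|\ge c$. The positive and negative parts of $\xi$ each have mean $\E|\xi|/2$. By the Paley--Zygmund inequality, there is an absolute constant $c_2>0$ with
\[
\Pr[\operatorname{sign}(\mu_u)\,\xi\le-c_2]\ge c_2 .
\]
For small $\omega$, the degree $J$ is large enough that $400(2/3)^J\le c_2$. Then $x$ is misclassified with probability at least $c_2$. At least half of the points of this component are unseen, so the misclassified fraction of the component has mean at least $c_2/2$. It is therefore at least $c_2/4$ with probability at least $c_2/4$. The component has mass at least $1/l$, which completes the proof.
\end{proof}

\section{Illustration of the Separability Assumption}\label{app:sep}

The condition on $\|x+x'\|$ in \textbf{(A1)} cannot be dropped. The reason is the known fact that the odd part of a two-layer ReLU network without biases is linear~\cite{BJKK}. Let $x_1,x_2,x_3$ be unit vectors in the plane that sum to zero. Give them label $1$, give $-x_1,-x_2,-x_3$ label $2$, and take the uniform distribution on these six points. The classes are at distance $1$ and the components are single points. So the assumptions stated in~\cite{LL} hold with $k=2$, $l=3$, $\delta=1$ and $\lambda=0$.

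Let $F=f_1-f_2$. Since $\ReLU(z)-\ReLU(-z)=z$, the function $F(x)-F(-x)$ is linear, and so $\sum_i(F(x_i)-F(-x_i))=0$. If all six points were classified correctly, every term of this sum would be positive. Hence the error is at least $1/6$, for every width and all weights.

\end{document}
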